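# Finite-Sample FCR Control after Any Selection for Priors with Log-Concave Tails

Claude

*Autonomous unpublished manuscript*

**Summary.**
Zhao and Hwang (2010) showed that plug-in empirical Bayes intervals for $p$ normal means asymptotically control the Bayes false coverage rate (FCR) after any selection. Their theorem requires a normal prior and known variances that do not grow too fast.

We treat priors that are arbitrary on a given interval $[-B,B]$ and log-concave on each side of it. Our intervals control the Bayes FCR over this class for every $p\ge4$, all variances and all selection rules. Suppose further that the variances are bounded away from zero and have a bounded median, and that the prior has mass on both sides of $[-B,B]$ and an everywhere finite moment generating function. Then all $p$ intervals approach the Bayes intervals simultaneously, including those for the most extreme observations. For unit variances, both conditions on the prior are necessary. For unit variances, a centred normal prior and $B>0$, the optimal rate of approach is $(\log p)^{-1/2}$, and our intervals attain it. Within the normal family, we replace the variance condition of Zhao and Hwang by $\sum_i(1+\sigma_i^2)^{-2}\to\infty$, which is necessary and sufficient for valid intervals to attain the Bayes lengths.

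**Keywords:** Empirical Bayes; Log-concavity; Selective inference; Winner's curse.

## 1. Introduction

In a large study, intervals are often reported for only a few parameters, chosen after looking at the data. Benjamini and Yekutieli (2005) proposed to judge such intervals by the FCR, the expected fraction of reported intervals that miss their parameters. When $R$ of $p$ parameters are selected, their procedure uses the confidence level $1-qR/p$. For a single selected normal mean, its length therefore grows like $\sqrt{\log p}$.

Bayes intervals need no such correction if the prior is correct (Dawid, 1994; Yekutieli, 2012). Zhao and Hwang (2010) showed that this advantage can survive estimation of the prior. Their Theorem 3.1 assumes a $N(\mu,\tau^2)$ prior with $\tau>0$, and sampling variances with $\sum_i\sigma_i^4=o\{p^2/(\log p)^{1+\epsilon}\}$. It concludes that the plug-in intervals have limiting Bayes FCR at most $q$ under any selection rule.

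Later work has relaxed normality for other coverage criteria. Armstrong, Kolesár and Plagborg-Møller (2022) obtain average coverage from moments of the prior. Kim and Sen (2026) obtain marginal coverage and optimal expected length asymptotically, for Gaussian-smoothed priors. Xie (2026) estimates posterior quantiles nonparametrically, proves asymptotic conditional coverage, and finds logarithmic minimax rates. Ignatiadis and Wager (2022) give confidence intervals for posterior functionals. The accuracy results in these papers concern a typical unit or a fixed value of the observation.

A second line of work studies frequentist coverage after selection. It includes prespecified selection events (Woody, Padilla and Scott, 2022), arbitrary rules (Xu, Wang and Ramdas, 2024), and selection of the largest observation (Andrews, Kitagawa and McCloskey, 2024; Zrnic and Fithian, 2024; Hoff and Tokdar, 2025). Its target is not the Bayes interval.

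An arbitrary rule may select the largest observation, and almost no data lie near that observation. In this paper we show that its posterior can nevertheless be learned without a parametric model, and we determine for which priors with log-concave tails this is possible. We know of no earlier result that combines finite-sample FCR control over a nonparametric class with convergence of all $p$ intervals to the Bayes intervals.

Section 2 gives the model and a general finite-sample bound. Section 3 contains the main theorem, its converse and the optimal rate. Section 4 returns to normal priors and finds the exact condition on the variances. All proofs are in the Appendix.

## 2. A General Theorem on Sets of Priors

Let $\theta_1,\dots,\theta_p$ be i.i.d. with distribution $G$. Given these, let $X_i\sim N(\theta_i,v_i)$ independently. The variances $v_i=\sigma_i^2>0$ are known, may depend on $p$, and are labelled so that $v_1\le\dots\le v_p$. Fix $q\in(0,1)$.

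Write $\phi_v$ for the $N(0,v)$ density and $\bar\Phi$ for the standard normal upper tail. For a nonzero finite measure $G$, put
$$f_{G,v}(x)=\int\phi_v(x-\theta)\,G(d\theta),\qquad \bar F_{G,v}(x)=\int_x^\infty f_{G,v},\qquad G_{x,v}(d\theta)=\frac{\phi_v(x-\theta)\,G(d\theta)}{f_{G,v}(x)}.$$
The posterior of $\theta_i$ is $G_{X_i,v_i}$. Let $Q_i^G$ be its quantile function. The Bayes interval is $CI_i^G=[Q_i^G(q/2),\,Q_i^G(1-q/2)]$.

A selection rule chooses $R$ indices on the basis of $X=(X_1,\dots,X_p)$. If $V$ of the corresponding intervals $CI_i$ miss their parameters, the Bayes FCR is $E_G\{V/\max(R,1)\}$. By Theorem 2.1 of Zhao and Hwang (2010), this is the expected average of the posterior non-coverage probabilities over the selected indices. Its supremum over selection rules is therefore
$$FCR_G^*=E_G\max_{i\le p}P_G(\theta_i\notin CI_i\mid X).\tag{1}$$

Given a statistic $\hat\alpha\in(0,q)$ and a data-dependent set $\hat\Pi$ of priors, define
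$$CI_i=\Big[\inf_{G\in\hat\Pi}Q_i^G\Big(\frac{q-\hat\alpha}2\Big),\ \sup_{G\in\hat\Pi}Q_i^G\Big(1-\frac{q-\hat\alpha}2\Big)\Big].\tag{2}$$
Set $CI_i=\mathbb R$ if $\hat\Pi$ is empty. For the sets used below, the relation $G\in\hat\Pi$ is Borel in $(G,X)$, so the endpoints are universally measurable.

THEOREM 2.1. *If $P_G(G\notin\hat\Pi)\le E_G\hat\alpha$, then the intervals (2) satisfy $FCR_G^*\le q$.*

The ideas behind this bound are known. Optimizing a posterior functional over a confidence set of priors is the $F$-localization of Ignatiadis and Wager (2022). Subtracting the error of that set from the level follows Berger and Boos (1994). The difficulty is to make all $p$ intervals short, which we formalize as follows.

A sequence of interval procedures has the *oracle property at the prior $H$* if, for every $\epsilon\in(0,q/2)$,
$$P_H\Big\{CI_i\subset\big[Q_i^H(q/2-\epsilon)-\epsilon,\ Q_i^H(1-q/2+\epsilon)+\epsilon\big]\ \text{ for all } i\le p\Big\}\to1.\tag{3}$$

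**Example.** Let $H=N(\mu,\tau^2)$ with $\tau>0$, and let $\bar\Phi(z)=q/2$. Then
$$CI_i^H=\mu+M_i(X_i-\mu)\pm z\sqrt{M_iv_i},\qquad M_i=\tau^2/(\tau^2+v_i).$$
If the variances are bounded away from zero, (3) implies $\max_i|CI_i|/|CI_i^H|\le1+o_P(1)$, where $|\cdot|$ denotes length.

## 3. Empirical Bayes Approach under Log-Concave Tails

Call a finite measure *log-concave* if it is zero, is concentrated at one point, or has a log-concave density. Fix $B\ge0$. Let $\Pi_B$ be the class of priors whose restrictions to $(B,\infty)$ and to $(-\infty,-B)$ are both log-concave.

Nothing is assumed on $[-B,B]$. The class contains every log-concave prior, and every mixture of a log-concave prior with an arbitrary distribution on $[-B,B]$. In particular, it contains a spike at zero mixed with a normal or Laplace slab. It excludes polynomial tails.

Let $p\ge4$ and $K=\lceil\log_2p\rceil$. For $1\le k\le K$, put $n_k=\lceil p2^{-k}\rceil$ and $w_k=v_{n_k}$. One part of the data determines how much of the level is spent:
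$$\hat\alpha=\min\Big\{\frac q2,\ \frac1{\log p}\max_{n_2<j\le n_1}|X_j|\Big\}.\tag{4}$$
A disjoint part is used to test candidate priors. For $2\le k\le K$, let
$$S_k(y)=\sum_{j\le n_k}\bar\Phi\Big(\frac{y-X_j}{\sqrt{w_k-v_j}}\Big),$$
where the summand is $I(X_j>y)$ if $v_j=w_k$. Under $G$, each summand has mean $\bar F_{G,w_k}(y)$.

For integers $1\le m<n_k$, let $y_{km}^G$ solve $n_k\bar F_{G,w_k}(y)=m$. Put $m'=\min(m,n_k-m)$ and $t_{km}=\log(5k^2m'^2/\hat\alpha)$. Let $\hat\Pi$ consist of the $G\in\Pi_B$ for which
$$|S_k(y_{km}^G)-m|\le\sqrt{2m't_{km}}+t_{km}\qquad(2\le k\le K,\ 1\le m<n_k).\tag{5}$$
Like the bands of Berk and Jones (1979) and Dümbgen and Wellner (2023), this band narrows in the tails.

For the oracle property we assume that there are constants $0<\underline v\le\bar v<\infty$ such that
$$v_1\ge\underline v\quad\text{and}\quad v_{\lceil p/2\rceil}\le\bar v\quad\text{for all }p.\tag{V}$$
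The larger half of the variances is unrestricted. The conditions on the true prior $H$ are
$$H((B,\infty))>0\quad\text{and}\quad H((-\infty,-B))>0,\tag{T1}$$
$$\int e^{\lambda\theta}H(d\theta)<\infty\quad\text{for all }\lambda\in\mathbb R.\tag{T2}$$

THEOREM 3.1. *Consider the intervals (2), with $\hat\alpha$ and $\hat\Pi$ given by (4) and (5).*

*(a) For every $p\ge4$, all variances and every $G\in\Pi_B$, we have $FCR_G^*\le q$.*

*(b) Under (V), the intervals have the oracle property at every $H\in\Pi_B$ satisfying (T1) and (T2). Moreover, $P_H(CI_i\supset CI_i^H\text{ for all }i)\to1$.*

In particular, suppose that (V) holds and the prior is a nondegenerate normal. Then $\max_i\big||CI_i|/|CI_i^H|-1\big|\to0$ in probability. Finite-sample protection over all of $\Pi_B$ thus costs no length to first order, whichever parameters are selected.

The proof has two main ideas. Under (T2), the number of observations within a bounded distance of the extreme one tends to infinity, so the marginal density can be learned just short of the extreme. Log-concavity then makes the centred posteriors a compact family with entire moment generating functions. This carries the information across the remaining distance, and from one variance to another.

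The next theorem shows that neither condition on $H$ can be removed.

THEOREM 3.2. *Consider any sequence of interval procedures with the oracle property at $H$.*

*(a) If (V) holds and $H\in\Pi_B$ violates (T2), then $\sup_{G\in\Pi_B}FCR_G^*\to1$.*

*(b) Suppose that all $v_i=1$, and that either $H$ is normal or $H((B,\infty))=0$. Then $\sup_G FCR_G^*\to1$, where $G$ ranges over mixtures of $H$ with one point mass in $(B,\infty)$.*

If $H\in\Pi_B$ and $H((B,\infty))=0$, the mixtures in (b) belong to $\Pi_B$. The left tail is symmetric. For unit variances we therefore have a complete characterization: *intervals that control the FCR over $\Pi_B$ and have the oracle property at $H\in\Pi_B$ exist if and only if (T1) and (T2) hold.*

For example, among densities proportional to $\exp(-|\theta|^\beta)$ with $\beta\ge1$, only the Laplace case $\beta=1$ fails. The normal case of (b) shows that Theorem 3.1 cannot be extended to the class of all priors.

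To state a rate, let $\Delta_p$ be the largest distance, over all $i$, between an endpoint of $CI_i$ and the corresponding endpoint of $CI_i^H$, truncated at 1.

THEOREM 3.3. *Let all $v_i=1$ and $H=N(0,\tau^2)$ with $\tau>0$. The intervals of Theorem 3.1 satisfy $E_H\Delta_p=O\{(\log p)^{-1/2}\}$. If $B>0$, there is $c>0$ such that, for large $p$, all intervals with $\sup_{G\in\Pi_B}FCR_G^*\le q$ satisfy $E_H\Delta_p\ge c(\log p)^{-1/2}$.*

The lower bound arises from an observation near a fixed point. In this setting, including the extreme observations does not slow the rate.

## 4. Normal Priors with Arbitrary Variances

If the prior is known to be normal, much less than (V) is needed. Let $\Pi_N=\{N(\mu,\tau^2):\mu\in\mathbb R,\ \tau\ge0\}$, and put
$$a_i=\frac1{1+v_i},\qquad W=\sum_{i=1}^pa_i^2,\qquad \hat\alpha=\min(q/2,\,W^{-1/4}),\qquad r=\Big(\frac3{\hat\alpha W}\Big)^{1/2}.$$
Now let $\hat\Pi$ consist of the members of $\Pi_N$ for which
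$$\Big|\sum_i\frac{a_i^2}W(X_i-\mu)\Big|\le r\sqrt{1+\tau^2},\qquad \Big|\sum_i\frac{a_i^2}W\{(X_i-\mu)^2-\tau^2-v_i\}\Big|\le r(1+\tau^2).\tag{6}$$

THEOREM 4.1. *Let $H=N(\mu_0,\tau_0^2)$ with $\tau_0>0$.*

*(a) The intervals (2) based on (6) satisfy $FCR_G^*\le q$ for every $p$, all variances and every $G\in\Pi_N$.*

*(b) If $W\to\infty$, then under $H$ their endpoints differ from those of $CI_i^H$ by $O_P(W^{-1/8})\,|CI_i^H|$, uniformly in $i$.*

*(c) If $W$ is bounded along a subsequence, then any intervals with $\max_i|CI_i|/|CI_i^H|\le1+o_P(1)$ under $H$ have $\sup_{G\in\Pi_N}FCR_G^*\to1$ along that subsequence.*

By the Cauchy–Schwarz inequality, $W\ge p^2/\sum_i(1+v_i)^2$. Hence $W\to\infty$ whenever $\sum_i\sigma_i^4=o(p^2)$. This covers Theorem 3.1 of Zhao and Hwang (2010) without the logarithmic factor. It also covers their Theorem 3.2 without requiring that a positive fraction be selected. Indeed, (b) implies that the FCR under $H$ tends to $q$ for any rule with $P_H(R>0)\to1$.

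The new condition is much weaker than theirs. It holds, for instance, whenever the number of variances below 1 diverges, however large the others are.

## 5. Conclusion

Bayes intervals can be reproduced after arbitrary selection, with finite-sample FCR control, far beyond the normal family. Under (V), for a prior in $\Pi_B$ with mass in both tails, this is possible exactly when the tails are lighter than every exponential.

The variances are assumed known, and the oracle results are pointwise in the prior. The constants and the data split in (4) and (5) were chosen for ease of proof. We have not studied the computation of (2) over $\Pi_B$, or its length for moderate $p$.

## Appendix: Proofs

Throughout, $c$ and $C$ are positive constants that do not depend on $p$ and may change from line to line.

**Proof of Theorem 2.1.** If $G\in\hat\Pi$, every $CI_i$ has posterior non-coverage probability at most $q-\hat\alpha$. The maximum in (1) is therefore at most $q-\hat\alpha+I(G\notin\hat\Pi)$. Take expectations. ∎

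**Proof of Theorem 3.1(a).** The sums $S_k$ are independent of $\hat\alpha$. Each $S_k(y_{km}^G)$ is a sum of independent variables in $[0,1]$, with mean $m$ and variance at most $m(n_k-m)/n_k\le m'$. By Bernstein's inequality,
$$P_G(G\notin\hat\Pi\mid\hat\alpha)\le\sum_{k,m}2e^{-t_{km}}\le\frac{2\hat\alpha}5\Big(\frac{\pi^2}6-1\Big)\frac{\pi^2}3<\hat\alpha.$$
Theorem 2.1 applies. ∎

**Proof of Theorem 3.1(b).** Let $\mathcal I=[\underline v,\bar v]$, let $d$ be the Lévy distance, and let $G^+$ be the restriction of $G$ to $(B,\infty)$. We first collect some standard facts and prove two lemmas.

The identity behind Tweedie's formula (see Efron, 2011) is
$$\int e^{\lambda\theta}G_{x,v}(d\theta)=e^{\lambda x+v\lambda^2/2}\,\frac{f_{G,v}(x+v\lambda)}{f_{G,v}(x)}.\tag{A1}$$
Put $\ell=\ell_{G,v}=-(\log f_{G,v})'$ and $h=h_{G,v}=f_{G,v}/\bar F_{G,v}$. By (A1), the posterior has mean $u=x-v\ell(x)$ and variance $v-v^2\ell'(x)$. Thus $\ell'\le1/v$.

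If $G$ is log-concave, so are $f_{G,v}$ and $\bar F_{G,v}$ (Prékopa, 1973). In that case $\ell$ and $h$ are nondecreasing, the posterior variance is at most $v$, and $u$ is 1-Lipschitz in $x$. Moreover,
$$\lambda u\le\log\int e^{\lambda\theta}G_{x,v}(d\theta)\le\lambda u+v\lambda^2/2,\tag{A2}$$
$$\ell(x)\le h(x)\le\ell(x)+v^{-1/2}\qquad\text{when }\ell(x)\ge0.\tag{A3}$$
Here (A2) follows from Jensen's inequality, (A1) and the concavity of $\log f$. For (A3), integrate
$$e^{-\ell(x)t-t^2/(2v)}\le f(x+t)/f(x)\le e^{-\ell(x)t}$$
over $t>0$, and use $\bar\Phi(a)/\phi_1(a)\ge1/(a+1)$ for $a\ge0$.

Finally, fix $\epsilon>0$ and suppose that a prior $G$ gives mass at least $\epsilon$ to $(B+\epsilon,1/\epsilon)$. For $x\ge1/\epsilon$ we have $f_{G^+,v}(x)\ge\epsilon\phi_v(x-B-\epsilon)$, while $f_{G,v}(x)-f_{G^+,v}(x)\le\phi_v(x-B)$. Hence, as $x\to\infty$, uniformly over such $G$ and $v\in\mathcal I$,
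$$\frac{f_{G^+,v}(x)}{f_{G,v}(x)}\to1,\qquad\frac{\bar F_{G^+,v}(x)}{\bar F_{G,v}(x)}\to1,\qquad d(G^+_{x,v},G_{x,v})\to0.\tag{A4}$$

LEMMA A.1. *Consider sequences, with index suppressed, of nonzero finite log-concave measures $\kappa,\nu$, variances $v,w\in\mathcal I$, and points $x,y$. Let $u$ be the mean of $\nu_{y,w}$. Suppose that $f_{\kappa,w}/f_{\nu,w}\to1$ uniformly on $[y-1,y]$, and that $a=(x-u)/v-(y-u)/w$ is bounded. Then $f_{\kappa,v}(x)/f_{\nu,v}(x)\to1$ and $d(\kappa_{x,v},\nu_{x,v})\to0$.*

*Proof.* Let $P$ and $P'$ be the laws of $t=\theta-u$ under $\kappa_{y,w}$ and $\nu_{y,w}$. By (A1), the ratio of their moment generating functions tends to 1 on $[-1/\bar v,0]$. Since $P'$ has mean zero, (A2) at $\lambda=-1/\bar v$ shows that the mean of $P$ is bounded. By (A2) again, both laws give mass at most $2\exp\{-(b-C)^2/(2w)\}$ to $\{|t|>b\}$, for $b\ge C$.

From any subsequence, extract a further one along which $a,v,w$ converge and $P,P'$ converge weakly. By the tail bound, the two limit laws have entire moment generating functions that agree on an interval. The limits are therefore equal.

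The posteriors at $(x,v)$, centred at $u$, are obtained from $P$ and $P'$ by reweighting with
$$g(t)=\exp\{at+(1/w-1/v)t^2/2\}.$$
Since $1/v\ge1/\bar v$, the tail bound makes $g$ uniformly integrable under both sequences. The reweighted laws thus have a common weak limit, and
$$\frac{f_{\kappa,v}(x)}{f_{\nu,v}(x)}=\frac{f_{\kappa,w}(y)}{f_{\nu,w}(y)}\cdot\frac{\int g\,dP}{\int g\,dP'}\to1.\qquad∎$$

LEMMA A.2. *Suppose that, for a given $k$, the right side of (5) is at most $\gamma m'+D$ for all $m$, where $0<\gamma\le1/2$ and $D\ge1$. Then for all $G,H\in\hat\Pi$ and all $y$,*
$$|\bar F_{G,w_k}(y)-\bar F_{H,w_k}(y)|\le4\gamma\bar F_{H,w_k}(y)+10D/n_k.$$
*The same holds with $1-\bar F$ in place of $\bar F$.*

*Proof.* Put $N_G=n_k\bar F_{G,w_k}(y)$. The function $S_k$ is nonincreasing, with values in $[0,n_k]$. Apply (5) at $m=\lfloor N_G\rfloor$ and $m=\lfloor N_G\rfloor+1$, using the trivial bound if $m$ is $0$ or $n_k$. This gives $|S_k(y)-N_G|\le\gamma N_G+5D/2$.

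The same holds for $H$, so $|N_G-N_H|\le2\gamma N_H+\gamma|N_G-N_H|+5D$. Rearranging proves the claim. The lower tail is symmetric. ∎

We now prove the theorem, giving the argument for the right tail. Put $\nu=H^+$.

*Step 1: a common coordinate for all variances.* Let $u(s)$ be the mean of $\nu_{s,\bar v}$, and let $\eta(s)=\ell_{\nu,\bar v}(s)$. Then $\eta(s)\uparrow\infty$. Otherwise $f_{\nu,\bar v}(s)\ge ce^{-Cs}$ for $s\ge0$, which contradicts (T2). For $v\in\mathcal I$, define
$$x_v(s)=u(s)+v\eta(s)=s-(\bar v-v)\eta(s),\qquad T_v(s)=\bar F_{\nu,v}(x_v(s)).$$
Since $0\le\eta'\le1/\bar v$, we have $\underline v/\bar v\le x_v'\le1$.

With $t=\theta-u(s)$, direct calculation gives
$$\frac{\phi_v(x_v(s)-\theta)}{\phi_{\bar v}(s-\theta)}=\sqrt{\bar v/v}\;e^{(\bar v-v)\eta(s)^2/2}\;e^{-(1/v-1/\bar v)t^2/2}.$$
Under $\nu_{s,\bar v}$ we have $Et^2\le\bar v$. By Jensen's inequality, the last factor has expectation between $c$ and 1. It follows that
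$$f_{\nu,v}(x_v(s))\asymp e^{(\bar v-v)\eta(s)^2/2}f_{\nu,\bar v}(s),$$
and that $\nu_{x_v(s),v}$ has mean $u(s)+O(1)$.

Thus $\ell_{\nu,v}(x_v(s))=\eta(s)+O(1)$. By (A3), the same holds for $h_{\nu,v}(x_v(s))$ when $s$ is large. Hence there is $s_0$ such that, uniformly for $s\ge s_0$ and $v\in\mathcal I$, we have $x_v(s)\ge0$ and
$$T_v(s)\asymp e^{(\bar v-v)\eta(s)^2/2}\,T_{\bar v}(s),\qquad-(\log T_v)'(s)\asymp\eta(s).\tag{A5}$$

*Step 2: location of the extreme observations.* For large $p$, define $s_p$ by
$$\max_{2\le k\le K}n_kT_{w_k}(s_p)=1,$$
and let $k_p$ attain the maximum. Then $s_p\to\infty$ and $\eta_p=\eta(s_p)\to\infty$. Also $\eta=\eta_p+O(1)$ on $[s_p-1,s_p+1]$.

The term $k=2$ and (A5) give $T_{\bar v}(s_p)\le C/p$. Since $n_k\le3p2^{-k}$, (A5) then gives
$$n_kT_{w_k}(s_p)\le\min\{1,\ C2^{-k}e^{C\eta_p^2}\}.$$
Consequently $k_p\le C\eta_p^2$ and $\sum_{k\ge2}n_kT_{w_k}(s_p)\le C\eta_p^2$.

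Assign each $i$ with $v_i\le\bar v$ to the smallest $k\ge2$ with $n_k\le i$. At most $4n_k$ indices are assigned to $k$. Each has $v_i\ge w_k$, so $T_{v_i}(s_p)\le CT_{w_k}(s_p)$. By (A4) and (A5),
$$\sum_{i:\,v_i\le\bar v}P_H\{X_i>x_{v_i}(s_p+1)\}\le C\eta_p^2e^{-c\eta_p}\to0.\tag{A6}$$

*Step 3: accuracy of the confidence set.* By (T2), (V) and Markov's inequality, $\max_{j\le n_1}|X_j|=o_P(\log p)$. Thus $E_H\hat\alpha\to0$ and $P_H(H\in\hat\Pi)\to1$. This proves the last assertion of the theorem.

We also need a lower bound on $\hat\alpha$. By (A5), there is $C_1$ such that $T_v(s)\ge c\exp\{-C_1(s-s_0)\eta_p\}$ on $[s_0,s_p]$. Since $T_{\bar v}(s_p)\le C/p$, the point
$$s'=s_0+\frac{\log p}{2C_1\eta_p}$$
lies in this interval for large $p$. For all $v\in\mathcal I$, we then have $T_v(s')\ge cp^{-1/2}$ and $x_v(s')\ge c(\log p)/\eta_p$. The maximum in (4) involves at least $p/4-1$ observations, so $\hat\alpha\ge c/\eta_p$ with probability tending to one.

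On this event, $t_{k_pm}\le C\log\eta_p+2\log m'$. For each fixed $\gamma$, Lemma A.2 therefore applies at $k=k_p$ with $D=C_\gamma\log\eta_p$. Write $w=w_{k_p}$. By (A5), $n_{k_p}\bar F_{H,w}(y)\ge e^{c\eta_p}$ for $y\le x_w(s_p-1)$.

Hence there are nonrandom $\epsilon_p\to0$ such that, with probability tending to one, $\hat\Pi$ is contained in the nonrandom set
$$\mathcal N_p=\Big\{G\in\Pi_B:\ \sup_{y\le x_w(s_p-1)}\Big|\frac{\bar F_{G,w}(y)}{\bar F_{H,w}(y)}-1\Big|\le\epsilon_p\Big\}.$$

Every sequence $G_p\in\mathcal N_p$ converges weakly to $H$. Indeed, along a subsequence where $w\to w_\infty$, the laws $G_p*N(0,w)$ converge to $H*N(0,w_\infty)$, and we may divide the characteristic functions by the normal factor. By (T1), it follows that (A4) holds uniformly over $\mathcal N_p$ for large $p$.

*Step 4: posteriors for bounded variances.* We claim that, uniformly over $G\in\mathcal N_p$, $v\in\mathcal I$ and $0\le x\le x_v(s_p+1)$,
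$$f_{G,v}(x)/f_{H,v}(x)\to1,\qquad d(G_{x,v},H_{x,v})\to0.\tag{A7}$$
It suffices to consider sequences $(G,v,x)$ along which $v$ converges and $x$ either converges or tends to infinity. If $x$ converges, weak convergence of $G$ gives (A7).

Otherwise write $x=x_v(s)$, where $s\to\infty$ and $s\le s_p+1$. Put $y=x_w(s)-3$ and $\kappa=G^+$. Then $y\to\infty$ and $y+1\le x_w(s_p-1)$. By (A4), $\log\bar F_{\kappa,w}-\log\bar F_{\nu,w}\to0$ uniformly on $[y-2,y+1]$. Because $h_{\kappa,w}$ is nondecreasing, uniformly for $b\in[y-1,y]$,
$$\int_{b-1}^bh_{\nu,w}-o(1)\le h_{\kappa,w}(b)\le\int_b^{b+1}h_{\nu,w}+o(1).$$
By Step 1 and (A3), both bounds equal $\eta(s)+O(1)$, as does $h_{\nu,w}(b)$. Since $\eta(s)\to\infty$ and $f=h\bar F$, we obtain $f_{\kappa,w}/f_{\nu,w}\to1$ uniformly on $[y-1,y]$.

The mean of $\nu_{y,w}$ is $u(s)+O(1)$. Both terms defining $a$ in Lemma A.1 are therefore $\eta(s)+O(1)$, so $a$ is bounded. That lemma and (A4) give (A7).

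Apply the same argument to the left tail, and from now on let $\mathcal N_p$ be the intersection of the two resulting sets. Together with (A6), we obtain
$$\max_{i:\,v_i\le\bar v}\ \sup_{G\in\mathcal N_p}d(G_{X_i,v_i},H_{X_i,v_i})\to0\quad\text{in probability}.\tag{A8}$$

*Step 5: posteriors for large variances.* Let $J_p$ be the two-sided interval on which (A7) has been proved for $v=\bar v$. Its right endpoint is $s_p+1$.

For $G\in\mathcal N_p$, use (A4) and (A7) at $s_p$ and $s_p+1$. For large $p$, concavity gives
$$\ell_{G^+,\bar v}(s_p+1)\ge\log\frac{f_{G^+,\bar v}(s_p)}{f_{G^+,\bar v}(s_p+1)}\ge\eta_p-1.$$
Hence, for $y>s_p+1$,
$$f_{G,\bar v}(y)\le e_p(y):=2f_{\nu,\bar v}(s_p+1)\,e^{-(\eta_p-1)(y-s_p-1)}.$$
The integral of this bound is at most $CT_{\bar v}(s_p+1)\le Ce^{-c\eta_p}/p$. Define $e_p$ in the same way to the left of $J_p$, and as zero on $J_p$. Then $e_p$ is nonrandom and $\int e_p=o(1/p)$.

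For $v_i>\bar v$, put
$$\rho_{G,i}(y)=\frac{f_{G,\bar v}(y)\,\phi_{v_i-\bar v}(X_i-y)}{f_{H,v_i}(X_i)},\qquad D_i=\frac{\int e_p(y)\,\phi_{v_i-\bar v}(X_i-y)\,dy}{f_{H,v_i}(X_i)}.$$
Since $E_H\sum_iD_i\le p\int e_p\to0$, we have $\max_iD_i\to0$ in probability.

By the convolution identity for normal densities, $G_{X_i,v_i}$ is proportional to $\int G_{y,\bar v}\,\rho_{G,i}(y)\,dy$. The function $\rho_{H,i}$ is a probability density with mass at most $D_i$ outside $J_p$, because $H\in\mathcal N_p$. By (A7),
$$\int|\rho_{G,i}-\rho_{H,i}|\le o(1)+2D_i,\qquad\sup_{y\in J_p}d(G_{y,\bar v},H_{y,\bar v})=o(1),$$
uniformly in $G$ and $i$. A bound on the Lévy distance is preserved under mixing with common weights. Thus (A8) also holds for the indices with $v_i>\bar v$.

Finally, suppose that $H\in\hat\Pi\subset\mathcal N_p$, that $\hat\alpha<\epsilon$, and that all these Lévy distances are less than $\epsilon/2$. Then the inclusion in (3) holds for all $i$. This event has probability tending to one. ∎

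**Proof of Theorem 3.2(a).** By reflection, suppose that (T2) fails for some $\lambda>0$. By log-concavity, $H$ has a density $e^{-\psi}$ on some half-line $[b,\infty)$, with $\psi$ convex and $0\le\psi'\uparrow\lambda_0\in(0,\infty)$. For large $x$ and $v\in\mathcal I$, we have $f_{H,v}(x)\ge ce^{-\psi(x)}$, and
$$\int_{\theta\le x-a}\phi_v(x-\theta)H(d\theta)\le\phi_v(x-b)+e^{-\psi(x)}\int_a^\infty e^{\lambda_0t}\phi_v(t)\,dt.$$
Also $\phi_v(x-b)e^{\psi(x)}\to0$. Hence there is $A>0$ such that
$$Q_i^H(q/4)-q/4>X_i-A\tag{A9}$$
whenever $v_i\in\mathcal I$ and $X_i$ is large enough.

Fix $L>0$ and choose $b_p$ with $H((b_p,\infty))=L/p$. Let $G_p$ be $H$ conditioned on $\theta\le b_p$. Then $G_p\in\Pi_B$ and $P_{G_p}\le(1-L/p)^{-p}P_H$. The event in (3), with $\epsilon=q/4$, therefore has $P_{G_p}$-probability tending to one.

Since $H((b_p-1,b_p])/H((b_p,\infty))\to e^{\lambda_0}-1$, each $i\le n_1$ satisfies
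$$P_{G_p}(X_i>b_p+A)\ge H((b_p-1,b_p])\,\bar\Phi\{(A+1)/\sqrt{\underline v}\}\ge cL/p$$
for large $p$, with $c$ independent of $L$.

Select the largest of $X_1,\dots,X_{n_1}$. With probability at least $1-e^{-cL/2}-o(1)$, it exceeds $b_p+A$ and the event in (3) occurs. By (A9), its interval then lies above $b_p$ and misses its parameter. Since $L$ is arbitrary, the claim follows. ∎

**Proof of Theorem 3.2(b).** We add an atom that cannot be reliably detected, as in the sparse mixtures of Ingster (1997) and Donoho and Jin (2004).

Write $f=f_{H,1}$. In both cases there is $\rho\in[0,1)$ such that, for $x\ge0$, the posterior mean $u(x)$ and the posterior $(1-q/4)$-quantile are at most $\rho x+C$. Since $u$ is nondecreasing,
$$(1-\rho)x-C\le-(\log f)'(x)\le x+C\qquad(x\ge0).\tag{A10}$$

Choose $x_p\to\infty$ with $f(x_p)=x_p/p$. Fix $L>0$ and $\beta\in((1+\rho)/2,1)$. Put
$$t_p=\beta x_p,\qquad\varepsilon_p=\frac{Lf(x_p)}{\phi_1(x_p-t_p)},\qquad G_p=(1-\varepsilon_p)H+\varepsilon_p\delta_{t_p}.$$
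By (A10) and $(1-\beta)^2<1-\rho$, we have $\varepsilon_p\to0$. For fixed $a>0$, let $y_a=x_p+a/x_p$. By (A10) and Mills' ratio, $f(y_a)\ge(e^{-a}-o(1))x_p/p$, and
$$\limsup p\bar F_{H,1}(y_a)\le\frac{e^{-(1-\rho)a}}{1-\rho},\qquad p\varepsilon_p\bar\Phi(y_a-t_p)\to\frac{Le^{-(1-\beta)a}}{1-\beta}.\tag{A11}$$

The likelihood ratio of $X$ under $G_p$ and $H$, restricted to $\{\max_iX_i\le y_a\}$, has second moment under $H$ at most
$$\Big\{1+\varepsilon_p^2\int_{-\infty}^{y_a}\frac{\phi_1(x-t_p)^2}{f(x)}\,dx\Big\}^p.$$
On the range of integration, the logarithmic derivative of the integrand is
$$2t_p-x-u(x)\ge(2\beta-1-\rho)x_p-C.$$
The integral is therefore at most $C/x_p$ times the integrand at $y_a$. Since $\varepsilon_p\phi_1(y_a-t_p)\le Lx_p/p$, the second moment is bounded by a constant $C_{a,L}$. Thus any event $\mathcal E$ determined by $X$ satisfies
$$P_{G_p}(\mathcal E)\le P_{G_p}(\max_iX_i>y_a)+\{C_{a,L}P_H(\mathcal E)\}^{1/2}.$$
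Let $p\to\infty$ and then $a\to\infty$, using (A11). It follows that the event in (3), with $\epsilon=q/4$, has $P_{G_p}$-probability tending to one. So does $\{\max_iX_i\le x_p+1\}$.

Now choose first $a$ and then $L$ large. By (A11), with limiting probability as close to one as we wish, some observation from the atom exceeds $y_a$ and none from $H$ does. The largest observation then has parameter $t_p$. On the two events above, its interval lies below $\rho(x_p+1)+C<t_p$. Selecting it proves the claim. ∎

**Proof of Theorem 3.3.** We drop the variance subscript.

*Upper bound.* Put $x_*=\{2(1+\tau^2)\log p\}^{1/2}$. Both $P_H(\max_i|X_i|>x_*)$ and $E_H\hat\alpha$ are $O(1/x_*)$. Outside an event of probability $O(1/x_*)$, we therefore have
$$\max_i|X_i|\le x_*,\qquad H\in\hat\Pi,\qquad 1/\log p\le\hat\alpha\le C/x_*.$$
Assume these hold. All bounds below are uniform in $G\in\hat\Pi$.

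Fix a small $\epsilon>0$, and put $y_*=(1-\epsilon)x_*$ and $b=p^{-\epsilon/6}$. Apply Lemma A.2 with $k=2$, $\gamma=b^2$ and $D=Cb^{-2}\log p$. For $y\le y_*+1$ and large $p$, we have $\bar F_H(y)\ge p^{-1+\epsilon}$, so $\bar F_G(y)/\bar F_H(y)=1+O(b^2)$. As in Step 3, this also makes (A4) available.

Since $\bar F_H\le Cf_H$ on $[0,\infty)$, it follows that
$$\int_y^{y+b}f_G=\{1+O(b)\}\int_y^{y+b}f_H\qquad(0\le y\le y_*).$$
Thus $\Lambda=f_G/f_H$ equals $1+O(b)$ at some point of $[y,y+b]$.

Jensen's inequality, applied to the posterior expectation of $e^{(\theta-x)^2/2}$, gives $\ell_G^2\le\log\{1/(2\pi f_G^2)\}$ (Jiang and Zhang, 2009). The square root of the right side is consequently 1-Lipschitz. It is $O(x_*)$ at the point just found, so $|\ell_G|=O(x_*)$ on $[y,y+b]$. Treating negative $y$ in the same way, we obtain
$$|\Lambda(y)-1|\le Cbx_*\le p^{-\epsilon/7}\qquad(|y|\le y_*)\tag{A12}$$
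for large $p$.

The function $\log(f_{G^+}/f_H)(y)-(y-y_*)^2/2$ is concave. By (A4) and (A12), it equals $-1/2+o(1)$ at $y_*-1$ and $o(1)$ at $y_*$. With the corresponding statement for the left tail, this gives
$$\log\Lambda(y)\le2+(|y|-y_*)^2\qquad(|y|\ge y_*).$$
The function $\Lambda$ is entire, and $|\Lambda(y+\mathrm i\xi)|\le\Lambda(y)e^{\xi^2/2}$. Hence, for $|x|\le x_*$, we have $|\Lambda-1|\le Cp^{C\epsilon^2}$ on the complex disc of radius $4\epsilon x_*$ about $x$. Here $C$ does not depend on $\epsilon$.

We use the following case of the two-constants theorem (Ransford, 1995, Section 4.3). Suppose that an entire function is bounded by $A_1$ on the disc of radius $4\varrho$ about $x$, and by $A_0\le A_1$ on $[x+\varrho,x+2\varrho]$ or on $[x-2\varrho,x-\varrho]$. Then it is bounded by $A_0^\omega A_1^{1-\omega}$ on the concentric disc of radius $2\varrho$, where $\omega\in(0,1)$ is an absolute constant.

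Take $\varrho=\epsilon x_*$. One of the two segments lies in $[-y_*,y_*]$, where (A12) applies. For $\epsilon$ small enough, we get $|\Lambda-1|\le p^{-c}$ on the disc of radius $2\varrho$.

By (A1), the ratio of the characteristic functions of $G_x$ and $H_x$ is $\Lambda(x+\mathrm i\xi)/\Lambda(x)$. By Cauchy's estimate, their difference is at most $Cp^{-c}|\xi|$ for $|\xi|\le\varrho$. Esseen's smoothing inequality (Feller, 1971, Section XVI.3) now bounds the Kolmogorov distance between $G_x$ and $H_x$ by
$$C(p^{-c}\varrho+1/\varrho)=O(1/x_*).$$
Since $H_x$ is normal with fixed variance and $\hat\alpha=O(1/x_*)$, we conclude that $\Delta_p=O(1/x_*)$ on our event. Off the event, $\Delta_p\le1$.

*Lower bound.* We use a high-frequency perturbation, as is standard in deconvolution (Fan, 1991). Let $g\ge0$ be smooth, nonzero and supported in $[1,2]$, and put
$$\chi(\theta)=\int\xi\sin(\xi\theta)g(\xi)\,d\xi.$$
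Scale $g$ so that $|\chi|\le1/2$. Then $\chi$ is an odd Schwartz function, and $\int_{-\infty}^0\chi=-\int g<0$.

Put $M=\tau^2/(1+\tau^2)$ and $\Omega=2(M^{-1}\log p)^{1/2}$, and define the prior
$$G(d\theta)=\{1+\chi(\Omega\theta)\}H(d\theta).$$
The second derivative of $\log\{1+\chi(\Omega\theta)\}$ tends to zero uniformly on $|\theta|>B$, so $G\in\Pi_B$ for large $p$. Since $H_x$ is normal with variance $M$,
$$|f_G(x)/f_H(x)-1|=\Big|\int\chi(\Omega\theta)H_x(d\theta)\Big|\le Ce^{-M\Omega^2/2}=Cp^{-2}.$$
The laws of $X$ under $G$ and $H$ are therefore within $O(1/p)$ in total variation.

Let $x_0$ be the observation value at which the Bayes interval under $H$ has upper endpoint 0. Select the $X_i$ nearest to $x_0$. Except with probability $O(1/p)$, we have $|X_i-x_0|\le\Omega^{-2}$. Uniformly on this event, a change of variable and dominated convergence give
$$\Omega\int_{CI_i^H}\chi(\Omega\theta)H_{X_i}(d\theta)\to-\frac{\phi_1(z)}{\sqrt M}\int g<0.$$
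The density of $G_{X_i}$ is bounded by a constant. On this event, therefore,
$$P_G(\theta_i\notin CI_i\mid X)\ge q+c/\Omega-C\Delta_p.$$
Taking expectations and using $FCR_G^*\le q$ gives $E_G\Delta_p\ge c/\Omega$ for large $p$. Finally, $E_H\Delta_p=E_G\Delta_p+O(1/p)$. ∎

**Proof of Theorem 4.1.** (a) We have $a_i\le1$ and $a_i(\tau^2+v_i)\le1+\tau^2$. Under $N(\mu,\tau^2)$, the two sums in (6) have mean zero, and variances at most $(1+\tau^2)/W$ and $2(1+\tau^2)^2/W$. By Chebyshev's inequality, (6) fails with probability at most $3/(Wr^2)=\hat\alpha$. Apply Theorem 2.1.

(b) Here $\hat\alpha=W^{-1/4}$ eventually and $r=O(W^{-3/8})$. Work on the event $H\in\hat\Pi$, whose probability tends to one.

If $A(\mu)$ denotes the first sum in (6), the second equals $U+A(\mu)^2-\tau^2$, where $U$ depends only on the data. Every member of $\hat\Pi$ therefore satisfies
$$|\tau^2-\tau_0^2|\le(r+r^2)(2+\tau^2+\tau_0^2).$$
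Hence $|\tau^2-\tau_0^2|\le Cr$. The first inequality in (6) then gives $|\mu-\mu_0|\le Cr$.

Let $M_i$ and $M_{0i}$ be the shrinkage factors under the two priors. Uniformly in $i$,
$$M_i/M_{0i}=1+O(r),\qquad|M_i-M_{0i}|\le Crv_ia_i^2,\qquad 1-M_i\asymp M_{0i}v_i\asymp v_ia_i\le1.$$
The posterior means differ by $(1-M_i)(\mu-\mu_0)+(M_i-M_{0i})(X_i-\mu_0)$. Write $X_i-\mu_0=(\tau_0^2+v_i)^{1/2}Z_i$, with $Z_i$ standard normal. Divided by $\sqrt{M_{0i}v_i}$, this difference is at most $Cr(1+a_i^{1/2}|Z_i|)$ in absolute value.

Since $E\max_ia_i^2Z_i^4\le3W$, the maximum over $i$ is $O_P(rW^{1/4})=O_P(W^{-1/8})$. The posterior standard deviations have ratio $1+O(r)$, and the critical value changes by $O(\hat\alpha)$. This proves (b).

(c) Work along the subsequence. Since $pa_p^2\le W$, we have $v_p\to\infty$. Fix $\tau>\tau_0$, and put $G=N(\mu_0,\tau^2)$ and $b_i=(\tau^2-\tau_0^2)/(\tau_0^2+v_i)$. The Kullback–Leibler divergence between the laws of $X$ is
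$$KL(P_G\,\|\,P_H)=\tfrac12\sum_i\{b_i-\log(1+b_i)\}\le\tfrac14\sum_ib_i^2\le CW.$$
For any event $\mathcal E$ determined by $X$, we have $P_G(\mathcal E)\log\{1/P_H(\mathcal E)\}\le KL+\log2$. The event $|CI_p|\le3z\tau_0$ has probability tending to one under $H$, and hence also under $G$.

Under $G$, the posterior of $\theta_p$ is normal with variance tending to $\tau^2$. The rule that always selects index $p$ thus has FCR at least $1-3z\tau_0/(\tau\sqrt{2\pi})-o(1)$. Let $\tau\to\infty$. ∎
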